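# Sharp Inequalities for Quadratic Forms Under NA Samples, with an Application to Semiparametric Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the quadratic form $Q=e^{\mathrm T}Ae$, where $A$ is a real $n\times n$ matrix and $e_1,\dots,e_n$ are centered negatively associated (NA) random variables. If $Ee_i^4\le K^4$, we prove that
$$\operatorname{Var}Q\le CK^4\log(2n)\|A\|_F^2 ,$$
and we give the $L^p$ version under moments of order $2p$. If the $e_i$ are sub-Gaussian with parameter $K$, then for all $p\ge2$,
$$\|Q-EQ\|_p\le CK^2\big(\sqrt{p\log(2+n/p)}\,\|A\|_F+p\|A\|\big).$$
Neither stationarity nor covariance decay is assumed. We construct NA random signs and matrices which attain the logarithmic factor for all $2\le p\le n$. Hence the inequalities of Whittle and of Hanson and Wright fail for NA variables, and the worst-case loss is determined up to constants. We apply the first bound to the stochastic error of a wavelet variance estimator.

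**Keywords** Negatively associated random variable, Quadratic form, Hanson–Wright inequality, Semiparametric regression model

**2000 MR Subject Classification** 60E15, 62G05, 62G20

## 1 Introduction

Hu and Wu [1] studied the heteroscedastic semiparametric regression model
$$y_i=X_i^{\mathrm T}\beta+g(t_i)+\sigma_ie_i,\qquad \sigma_i^2=h(u_i),\quad 1\le i\le n, \tag{1.1}$$
with random design points $X_i\in\mathbb R^d$, nonrandom $t_i,u_i\in[0,1]$, and errors that are dependent in the following sense.

**Definition 1.1** (see [2, 3]) A random vector $e=(e_1,\dots,e_n)^{\mathrm T}$ is negatively associated (NA) if $\operatorname{Cov}(f_1(e),f_2(e))\le0$ whenever $f_1,f_2$ are coordinatewise nondecreasing, depend on disjoint sets of coordinates, and the covariance exists.

Work on (1.1) with NA errors, such as [1] and Baek and Liang [4], asks how much of the theory for independent errors survives. For linear statistics the answer is well understood, since Shao [5] showed that an NA sum is dominated in convex order by the corresponding independent sum. The estimator of $h$, however, involves a quadratic form $e^{\mathrm T}Ae$. Such a form is not monotone, and Definition 1.1 says nothing about it directly. In [1] the squares $e_i^2$ are split into monotone parts, and the cross terms are estimated by the Cauchy inequality.

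For independent variables, the basic tools for quadratic forms are the moment inequality of Whittle [6] and the tail inequality of Hanson and Wright [7] (see also [8]). They have been extended under several kinds of dependence. We refer to Adamczak [9] for vectors with the convex concentration property, Yaskov [10] for variance bounds under decay of mixed covariances, Adamczak and Polaczyk [11] for independent Bernoulli variables conditioned on their sum, and Zou et al. [12] for permutation statistics. Pemantle and Peres [13] and Garbe and Vondrák [14] proved concentration of Lipschitz functions under stronger forms of negative dependence. The bound of Hsu et al. [15] does apply to sub-Gaussian NA vectors, but it concerns only the upper tail of a positive semidefinite form and is not centered at the mean. We know of no earlier Whittle or Hanson–Wright inequality for general NA vectors and general matrices.

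In this paper we prove both inequalities for NA vectors, under the same moment assumptions as in the independent case, at the cost of a logarithmic factor. We then show that this factor is necessary. Thus NA variables, which are never worse than independent ones for sums, can be worse by an unbounded factor for quadratic forms.

The upper bounds compare a statistic computed on a random half of the sample with the same statistic on the other half. Random partitions are familiar from decoupling (see [8]), and adding a linear function to obtain monotonicity is a device of Newman [16]. The lower bound uses the path decomposition at the maximum of a random walk, which underlies the chain decomposition of Greene and Kleitman [17] and the theorem of Pitman [18]. Negative association of the example is checked by Gaussian interpolation, in the manner of Pitt [19].

Section 2 fixes the notation and the conditions. The results are stated in Section 3 and proved in Section 4.

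## 2 Quadratic Forms and Wavelet Estimators

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $|\cdot|$ for the Euclidean norm. For a matrix $A=(a_{jk})$, $\|A\|$ is the operator norm and $\|A\|_F=(\sum a_{jk}^2)^{1/2}$. Put $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $[x]_\tau=\max(-\tau,\min(x,\tau))$. Inequalities between vectors are coordinatewise.

We recall the variance estimator of [1]. Let $\varphi$ be a scaling function, let $I_1,\dots,I_n$ be intervals that partition $[0,1]$, and set
$$E_m(t,s)=2^m\sum_{l\in\mathbb Z}\varphi(2^mt-l)\varphi(2^ms-l),\qquad k_i(t)=\int_{I_i}E_m(t,s)\,\mathrm ds,\qquad S=(k_j(t_i))_{i,j}.$$
Let $X$ be the design matrix, $P$ the orthogonal projection onto the column space of $(I-S)X$, and $T=(I-P)(I-S)$. Then $Ty$ is the vector of residuals, and
$$\widehat h_n(u)=\sum_{i=1}^nk_i(u)(Ty)_i^2. \tag{2.1}$$

The following conditions will be used. Only Corollary 3.1 needs the last two.

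(A$_1$) The vector $e$ is NA and $Ee_i=0$ for all $i$.

(A$_2$) $\|e_i\|_{2p}\le K$ for all $i$.

(A$_3$) $E\exp(\lambda e_i)\le\exp(\lambda^2K^2/2)$ for all $i$ and all real $\lambda$.

(A$_4$) $X$ is independent of $e$, $0\le\sigma_i\le C_0$, each $I_i$ has length at most $C_0/n$, and $\varphi$ is bounded with compact support.

(A$_5$) $\|S\|\le C_0$ and $|(I-S)g|^2\le C_0n2^{-m}$, where $g=(g(t_1),\dots,g(t_n))^{\mathrm T}$.

## 3 Statements of the Results

In the first two theorems $A$ is an arbitrary real $n\times n$ matrix.

**Theorem 3.1** *Let $p\ge2$, and assume* (A$_1$) *and* (A$_2$). *Then*
$$\|e^{\mathrm T}Ae-Ee^{\mathrm T}Ae\|_p\le C_pK^2\sqrt{\log(2n)}\,\|A\|_F,$$
*where $C_p$ depends only on $p$.*

**Theorem 3.2** *Assume* (A$_1$) *and* (A$_3$). *There is an absolute constant $C$ such that for every $p\ge2$,*
$$\|e^{\mathrm T}Ae-Ee^{\mathrm T}Ae\|_p\le CK^2\Big(\sqrt{p\log(2+n/p)}\,\|A\|_F+p\|A\|\Big). \tag{3.1}$$
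*Consequently $|e^{\mathrm T}Ae-Ee^{\mathrm T}Ae|$ exceeds three times the right side of* (3.1) *with probability at most $\exp(-p)$.*

**Theorem 3.3** *There is an absolute constant $c>0$ with the following property. Whenever $2\le p\le n$, there are an NA vector $e$ with $P(e_i=1)=P(e_i=-1)=\frac12$ and a nonzero symmetric $n\times n$ matrix $A$ with zero diagonal such that $\|A\|\le2\|A\|_F/\sqrt p$ and*
$$\|e^{\mathrm T}Ae-Ee^{\mathrm T}Ae\|_p\ge c\sqrt{p\log(2+n/p)}\,\|A\|_F .$$

**Corollary 3.1** *In model* (1.1), *let $p\ge2$ and assume* (A$_1$), (A$_2$), (A$_4$) *and* (A$_5$). *Then for every $u\in[0,1]$,*
$$\big\|\widehat h_n(u)-E(\widehat h_n(u)\mid X)\big\|_p\le C\sqrt{2^m\log(2n)/n},$$
*where $C$ depends only on $p,K,C_0$ and $\varphi$.*

**Remark 3.1** For independent variables, Theorems 3.1 and 3.2 hold without the logarithms (see [6–8]). Taking $p=2$ in the three theorems shows that the supremum of $\operatorname{Var}(e^{\mathrm T}Ae)/\|A\|_F^2$ over $A\ne0$ and centered NA vectors with $Ee_i^4\le1$ is of exact order $\log n$, for $n\ge2$. The term $p\|A\|$ in (3.1) is already needed for the square of one normal variable, and it dominates when $p>n$. So (3.1) is sharp for all $n$ and $p$. Sharpness refers to the worst case over $e$ and $A$, and not to each individual matrix.

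**Remark 3.2** Corollary 3.1 holds for every $d$ and every design distribution. It bounds the stochastic error only, and makes no claim about the bias. As another use of Theorem 3.1, centered NA vectors with bounded fourth moments satisfy $\operatorname{Var}(e^{\mathrm T}Ae)=O(n\log n)=o(n^2)$ uniformly over $\|A\|\le1$. This is the condition on quadratic forms in the Marchenko–Pastur theorem of Bai and Zhou [20].

## 4 Proofs of Theorems

Below, $C$ and $c$ are positive absolute constants and $C_p$ depends only on $p$. Their values may change from line to line. We begin with five lemmas.

**Lemma 4.1** (see [3, 5]) *Nondecreasing functions of disjoint parts of an NA vector form an NA vector, and so do nonincreasing ones. A union of independent NA vectors is NA. If $\xi$ is NA and $\xi_1^*,\dots,\xi_n^*$ are independent with the same marginals, then $E\Psi(\sum\xi_i)\le E\Psi(\sum\xi_i^*)$ for every convex $\Psi$ for which the expectations exist.*

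In particular, the inequalities of Hoeffding and Bernstein hold for NA sums. Separating positive and negative coefficients gives two further consequences. For centered NA variables $\xi_i$, real $c_i$ and $q\ge2$,
$$\Big\|\sum c_i\xi_i\Big\|_q\le C_q\Big(\sum c_i^2\|\xi_i\|_q^2\Big)^{1/2}. \tag{4.1}$$
Under (A$_1$) and (A$_3$) with $K=1$, the Cauchy inequality gives
$$E\exp\langle t,e\rangle\le\exp(|t|^2),\qquad t\in\mathbb R^n. \tag{4.2}$$

Let $\epsilon_1,\dots,\epsilon_n$ be independent symmetric signs, independent of $e$, and let $\mathcal B=\{i:\epsilon_i=1\}$.

**Lemma 4.2** *Let $e$ be NA and $p\ge2$. For each $B\subset[n]$, let $F_B$ and $G_B$ be Borel functions of $(x_i)_{i\in B}$ with $F_B(e),G_B(e)\in L^p$, and let $G_B$ be nondecreasing. Put $\overline F=2^{-n}\sum_BF_B$. Then*
$$\|\overline F(e)-E\overline F(e)\|_p\le\|F_{\mathcal B}(e)-F_{\mathcal B^c}(e)\|_p+4\|F_{\mathcal B}(e)-G_{\mathcal B}(e)\|_p .$$

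**Proof** Let $e'$ be an independent copy of $e$. Fix $B$, and put $U=G_B(e)$, $V=G_{B^c}(e)$ and $V'=G_{B^c}(e')$. By negative association,
$$E(U-V-t)_+=\int P(U>s,\ V\le s-t)\,\mathrm ds\ge\int P(U>s)P(V\le s-t)\,\mathrm ds=E(U-V'-t)_+ .$$
In the same way $E(V-U-t)_+\ge E(V'-U-t)_+$. Multiplying by $p(p-1)t^{p-2}$, adding, and integrating over $t>0$ gives $E|U-V|^p\ge E|U-V'|^p$.

Now average over $B$, and apply Jensen's inequality conditionally on $e$. With $\overline G=2^{-n}\sum_BG_B$, this yields
$$\|\overline G(e)-E\overline G(e)\|_p\le\|G_{\mathcal B}(e)-G_{\mathcal B^c}(e)\|_p .$$
Replacing $G$ by $F$ changes each side by at most $2\|F_{\mathcal B}(e)-G_{\mathcal B}(e)\|_p$. ∎

We apply this to functions of the form $F_B=\sum_{j,k\in B}P_{jk}+\sum_{j\in B}P_j$. For these,
$$F_{\mathcal B}-F_{\mathcal B^c}=\sum_j\epsilon_j\Big(\frac12\sum_k(P_{jk}+P_{kj})+P_j\Big). \tag{4.3}$$

**Lemma 4.3** *Let $e$ satisfy* (4.2), *let $p\ge2$, and let $M$ be a positive semidefinite $n\times n$ matrix with rows $M_j$.*

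(I) $\|e^{\mathrm T}Me\|_p\le C(\operatorname{tr}M+p\|M\|)$.

(II) *Put $\ell=\log(2+n/p)$ and $L=L_0\sqrt\ell$, where $L_0$ is a large absolute constant. If $\|M\|\le1$ and $w_j\ge|M_j|$, then the function*
$$R(x)=\sup_{v\in\mathbb R^n}\Big\{2\langle Mv,x\rangle-v^{\mathrm T}Mv-L\sum_jw_j|v_j|\Big\}$$
*satisfies $\|R(e)\|_p\le Cp$.*

**Proof** Part (I) is the argument of [15]. Let $\gamma$ be an independent standard normal vector and $\lambda=1/(8\|M\|)$. Then
$$E\exp(\lambda e^{\mathrm T}Me)=E\exp\big(\sqrt{2\lambda}\langle M^{1/2}\gamma,e\rangle\big)\le E\exp(2\lambda\gamma^{\mathrm T}M\gamma)\le\exp(4\lambda\operatorname{tr}M),$$
which implies (I).

For (II) we use Maurey's sampling method (see [21]). Put $b_j=M_j/w_j$, with $0/0=0$, so that $|b_j|\le1$. Fix $s\ge p$ and let $k=\lceil s/\ell\rceil$. Let $\mathcal T$ be the set of averages of $k$ vectors from $\{\pm b_j\}$, with repetitions allowed. Since $n/k\le\ell n/p$, the set $\mathcal T$ has at most $\binom{2n+k}k\le\exp(Ck\ell)$ elements. By (4.2), there is an absolute constant $C_1$ such that, with probability at least $1-\exp(-s)$,
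$$\langle t,e\rangle\le C_1\sqrt{k\ell}\,|t|\quad\text{for all }t\in\mathcal T .$$

Suppose that this event occurs, and take $L_0\ge2C_1+2$. Let $\rho=\sum w_j|v_j|$. If $\rho=0$, then $Mv=0$. Otherwise $Mv/\rho$ lies in the convex hull of $\{\pm b_j\}$. Averaging $k$ independent samples shows that it is the mean of a random $t\in\mathcal T$ with $E|t|^2\le|Mv|^2/\rho^2+1/k$. Hence
$$\langle Mv,e\rangle\le C_1\sqrt{k\ell}\,|Mv|+C_1\sqrt\ell\,\rho .$$
As $|Mv|^2\le v^{\mathrm T}Mv$, we get $R(e)\le C_1^2k\ell$, which is at most $2C_1^2s$ if $k\ge2$. If $k=1$, then $\langle Mv,e\rangle\le C_1\sqrt\ell\,\rho$ directly, and $R(e)=0$. Thus $P(R(e)>2C_1^2s)\le\exp(-s)$ for all $s\ge p$. Since $R\ge0$, (II) follows. ∎

The next two lemmas prepare the lower bound. Let $D\ge3$, and let $E_0$ denote expectation for the uniform law on $\{-1,1\}^D$. For a function $f$ on this cube, put $\Delta_jf=\frac12(f|_{z_j=1}-f|_{z_j=-1})$.

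**Lemma 4.4** *There is a function $\Phi$ on $\{-1,1\}^D$ with $E_0\Phi=0$ and $|\Phi|\le2D^2$ such that*

(I) $|E_0\Phi f|\le\sum_jE_0\Delta_jf$ *for every nondecreasing $f$;*

(II) *the matrix $\Gamma=(E_0\Phi z_jz_k)_{j,k}$ has zero diagonal, and $\|\Gamma\|_F^2\ge cD\log D$.*

**Proof** Let $Z(\xi_1,\dots,\xi_l)$ be the final position of the walk that starts at $1$, has steps $\xi_1,\dots,\xi_l$, and is stopped on reaching $0$. For the empty sequence $Z=1$. Define
$$J_j(z)=Z(z_{j-1},\dots,z_1)\,Z(-z_{j+1},\dots,-z_D),\qquad\Phi=\sum_j(-1)^jz_jJ_j .$$
Then $0\le J_j\le D^2$, and $J_j$ does not depend on $z_j$. In particular $E_0\Phi=0$. We claim that
$$\sum_jz_jJ_j(z)=\sum_jz_j\quad\text{for every }z. \tag{4.4}$$

Let $s_0=0$, $s_k=z_1+\dots+z_k$, $\mu=\max_{0\le k\le D}s_k$ and $\nu=\mu-s_D$. We have $J_j\ne0$ exactly when $s_k\le s_{j-1}$ for all $k<j$ and $s_k\le s_j$ for all $k\ge j$. In that case $J_j=(1+s_{j-1})(1+s_j-s_D)$.

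If $z_j=1$, this means that $j$ is the first time at which the maximum is attained. Such a $j$ exists when $\mu\ge1$, and then $J_j=\mu(\nu+1)$. If $z_j=-1$, it means that $j-1$ is the last such time. Such a $j$ exists when $\nu\ge1$, and then $J_j=(\mu+1)\nu$. So in all cases the left side of (4.4) equals $\mu(\nu+1)-(\mu+1)\nu=s_D$. This proves (4.4). At most two of the $J_j$ are nonzero, so $|\Phi|\le2D^2$.

For nondecreasing $f$ we have $E_0z_jJ_jf=E_0J_j\Delta_jf\ge0$. By (4.4),
$$|E_0\Phi f|\le\sum_jE_0z_jJ_jf=\sum_jE_0z_jf=\sum_jE_0\Delta_jf .$$

For (II), the stopped walk with independent symmetric steps is a martingale with mean $1$. Therefore, for $l\le r$,
$$E\big[Z(\xi_1,\dots,\xi_r)\xi_l\big]=P\big(Z(\xi_1,\dots,\xi_{l-1})>0\big)=2^{1-l}\binom{l-1}{\lfloor(l-1)/2\rfloor}=:q_l\ge\frac c{\sqrt l}.$$
The two factors of $J_j$ are independent. So for $j<k$,
$$\Gamma_{jk}=(-1)^jE_0J_jz_k+(-1)^kE_0J_kz_j=\big((-1)^k-(-1)^j\big)q_{k-j}.$$
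Summing the squares over odd $k-j$ gives the lower bound. Also $\Gamma_{jj}=E_0\Phi=0$. ∎

Let $\mathcal C$ be the class of bounded, smooth, nondecreasing functions with bounded derivatives of all orders. It suffices to check Definition 1.1 on $\mathcal C$. Indeed, an increasing Borel set is approximated in measure by closed increasing sets $H$, and the indicator of $H$ is approximated by mollifications of $(1-k\operatorname{dist}(\cdot,H))_+$.

For $f\in\mathcal C$ on $\mathbb R^D$, put $\mathcal Df=\sum_j\partial_jf$ and $\widetilde f(x)=Ef(x+U)$, where $U$ is uniform on $[-1,1]^D$. In one variable,
$$\widetilde f(1)-\widetilde f(-1)\le f(2)-f(-2)=2\big(\widetilde f'(1)+\widetilde f'(-1)\big).$$
Applying this in each coordinate gives
$$\sum_jE_0\Delta_j\widetilde f\le2E_0\mathcal D\widetilde f. \tag{4.5}$$

**Lemma 4.5** *Let $Y$ have density $1+\psi$ with respect to the uniform law on $\{-1,1\}^D$, where $|\psi|\le1/(32D)$. Let $U$ be uniform on $[-1,1]^D$, and let $W$ be centered normal with covariance $\Sigma=I-\mathbf 1\mathbf 1^{\mathrm T}/D$. If $Y,U,W$ are independent, then $Y+U+W$ is NA.*

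**Proof** Let $f_1,f_2\in\mathcal C$ depend on the coordinates in $B$ and $B^c$, respectively. Let $\pi$ be the law of $Y$, let $\pi'$ be the product of its marginals on $B$ and $B^c$, and put $\pi_t=t\pi+(1-t)\pi'$. The density of $\pi_t$ is at least $\frac14$. Let $W_t$ be centered normal, with the covariance obtained from $\Sigma$ by multiplying the entries between $B$ and $B^c$ by $t\in[0,1]$. Put
$$\Psi(t)=E\int\widetilde f_1(z+W_t)\widetilde f_2(z+W_t)\,\mathrm d\pi_t(z).$$
The covariance to be estimated is $\Psi(1)-\Psi(0)$. By the Gaussian interpolation formula,
$$\Psi'(t)=E\Big[\operatorname{Cov}_\pi(\widetilde f_1,\widetilde f_2)-\frac1D\int\mathcal D\widetilde f_1\,\mathcal D\widetilde f_2\,\mathrm d\pi_t\Big], \tag{4.6}$$
where all functions are evaluated at $z+W_t$.

Fix $W_t$, and put $f_i^0=\widetilde f_i-E_0\widetilde f_i$ and $\alpha_i=E_0\mathcal D\widetilde f_i\ge0$. The martingale decomposition on the cube and (4.5) give $E_0|f_i^0|\le\sum_jE_0\Delta_j\widetilde f_i\le2\alpha_i$. Since $f_1^0$ and $f_2^0$ are independent under the uniform law,
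$$\operatorname{Cov}_\pi(\widetilde f_1,\widetilde f_2)=E_0\psi f_1^0f_2^0-E_0\psi f_1^0\,E_0\psi f_2^0\le\frac{8\alpha_1\alpha_2}{32D}.$$
The integral in (4.6) is at least $\alpha_1\alpha_2/4$. Hence $\Psi'\le0$. ∎

**Proof of Theorem 3.1** We may assume that $K=1$ and that $A$ is symmetric. The diagonal part is bounded by (4.1), applied to $(e_j)_+^2$ and $(-e_j)_+^2$ after centering. So let $A$ have zero diagonal, no zero rows, and $\|A\|_F=1$. Let $w_j$ be the Euclidean norm of its $j$th row, so that $\sum w_j^2=1$.

*Step 1. Truncation.* Put $e_j'=[e_j]_n-E[e_j]_n$ and $v=A(e+e')$. Then $\|v_j\|_{2p}\le C_pw_j$ by (4.1), and
$$e^{\mathrm T}Ae-e'^{\mathrm T}Ae'=\sum_j\big((e_j-n)_+-(-e_j-n)_++E[e_j]_n\big)v_j .$$
Since $|E[e_j]_n|\le1/n$, the third part has $L^p$ norm at most $C_p$.

Let $N_j$ be the number of $k\ne j$ with $e_k>n$. Lemma 4.1 gives $E\exp(N_j)\le(1+2n^{-2})^n\le C$. By negative association,
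$$E(1+N_j)^p(e_j-n)_+^{2p}\le E(1+N_j)^p\le C_p .$$
The inequalities of Cauchy, Minkowski and Hölder now give
$$\Big\|\sum_j(e_j-n)_+v_j\Big\|_p^2\le\sum_j\big\|(1+N_j)(e_j-n)_+^2\big\|_p\,\|v_j\|_{2p}^2\le C_p .$$
The second part is treated in the same way. Replacing $e$ by $e'/2$, we may assume in addition that $|e_j|\le n$.

*Step 2. A set of large probability.* Put $L=\sqrt{\log(2n)}$ and $\tau_{jk}=w_j/(L|a_{jk}|)$. Pairs with $a_{jk}=0$ are omitted from all sums. Then
$$\sum_k|a_{jk}|\,E(|e_k|-\tau_{jk})_+\le\sum_k\frac{|a_{jk}|}{\tau_{jk}}=Lw_j. \tag{4.7}$$
For $B\subset[n]$, $j\in[n]$ and $0\le s\le n$, define
$$U^\pm_{Bj}(s,x)=\sum_{k\in B}(\pm a_{jk})_+[x_k]_{s+\tau_{jk}},$$
$$V_{Bj}(s,x)=\sum_{k\in B}|a_{jk}|\big([x_k]_{(s-\tau_{kj})_+}-E[e_k]_{(s-\tau_{kj})_+}\big).$$
Let $\mathcal K_B$ be the compact set of $x\in[-n,n]^B$ at which these three functions are bounded in absolute value by $\kappa Lw_j(1+s)$, for all $j$ and $s$. We claim that, for a large enough $\kappa=\kappa(p)$,
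$$P\big((e_k)_{k\in B}\notin\mathcal K_B\big)\le n^{-3p}. \tag{4.8}$$

By (4.7), $|EU_{Bj}^\pm(s,e)|\le Lw_j$. Split $U^\pm_{Bj}(s,e)$ into $U^\pm_{Bj}(0,e)$ and the remainder. The first sum has NA terms bounded by $w_j/L$, whose variances add up to at most $w_j^2$. In the remainder, and in $V_{Bj}(s,e)$, the $k$th term is a nondecreasing function of $e_k$ with range of length at most $2s|a_{jk}|$. For fixed $j,s$ and $t\ge1$, the inequalities of Bernstein and Hoeffding therefore show that each of the three functions deviates from its mean by more than $tLw_j(1+s)$ with probability at most $4\exp(-ctL^2)$. The functions are Lipschitz in $s$ with constant $2\sqrt n\,w_j$. A union bound over $j$, and over a grid of mesh $1/n$ in $[0,n]$, proves (4.8).

*Step 3. Monotone functions.* Define
$$H_{jk}(a,b)=\int_0^a(|b|-\tau_{jk}-|s|)_+\,\mathrm ds,\qquad H^0_{jk}(a,b)=H_{jk}(a,b)-EH_{jk}(e_j,b).$$
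These functions are continuously differentiable, with
$$\partial_aH_{jk}=(|b|-\tau_{jk}-|a|)_+,\qquad\partial_bH_{jk}=\operatorname{sgn}(b)\,[a]_{(|b|-\tau_{jk})_+}.$$
Put
$$F_B^\pm(x)=\sum_{j,k\in B}\Big(\pm\frac12a_{jk}x_jx_k+|a_{jk}|H^0_{jk}(x_j,x_k)\Big)+3\kappa L\sum_{j\in B}w_j\Big(x_j+\frac12x_j|x_j|\Big).$$
For $j\in B$ and $s=|x_j|$,
$$\partial_jF_B^\pm=\sum_{k\in B}\big(\pm a_{jk}x_k+|a_{jk}|(|x_k|-\tau_{jk}-s)_+\big)+\operatorname{sgn}(x_j)V_{Bj}(s,x)+3\kappa Lw_j(1+s).$$
The first sum is at least $-|U^+_{Bj}(s,x)|-|U^-_{Bj}(s,x)|$. Hence $\partial_jF_B^\pm\ge0$ on $\mathcal K_B$.

For fixed $s$, the functions that define $\mathcal K_B$ are nondecreasing in $x$. So if $x\le x'$ both lie in $\mathcal K_B$, the segment between them lies in $\mathcal K_B$. It follows that $F_B^\pm$ is nondecreasing on $\mathcal K_B$.

On $[-n,n]^B$ we have $|F_B^\pm|\le m_n:=C_pn^3$. The function
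$$G_B^\pm(x)=\max\big(-m_n,\ \sup\{F_B^\pm(x'):x'\in\mathcal K_B,\ x'\le x\}\big)$$
is nondecreasing, upper semicontinuous and bounded by $m_n$, and it equals $F_B^\pm$ on $\mathcal K_B$. By (4.8),
$$\|F_B^\pm(e)-G_B^\pm(e)\|_p\le C_p. \tag{4.9}$$

*Step 4. The two halves.* By (4.3), $F^\pm_{\mathcal B}(e)-F^\pm_{\mathcal B^c}(e)=\sum_j\epsilon_j\Xi_j$, where
$$\Xi_j=\pm\frac12e_j(Ae)_j+\frac12\sum_k|a_{jk}|H^0_{jk}(e_j,e_k)+\frac12\int_0^{|e_j|}V_{[n]j}(s,e)\,\mathrm ds+3\kappa Lw_j\Big(e_j+\frac12e_j|e_j|\Big).$$
Each of the four terms has $L^p$ norm at most $C_pLw_j$. For the first and the last, this follows from Hölder's inequality and (4.1). For the second, use
$$|H^0_{jk}(a,b)|\le(|a|+1)(|b|-\tau_{jk})_+$$
together with Hölder's inequality, (4.7), and (4.1) applied to the centered variables $(\pm e_k-\tau_{jk})_+$. The integral in the third term is at most $\kappa Lw_j(|e_j|+e_j^2)$ in absolute value on $\mathcal K_{[n]}$. It is at most $n^{5/2}w_j$ elsewhere, so (4.8) applies.

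By the inequalities of Khintchine and Minkowski, $\|\sum\epsilon_j\Xi_j\|_p\le C_pL$. Lemma 4.2 and (4.9) give $\|\overline{F^\pm}(e)-E\overline{F^\pm}(e)\|_p\le C_pL$. Since $\overline{F^+}(x)-\overline{F^-}(x)=\frac14x^{\mathrm T}Ax$, the theorem follows. ∎

**Proof of Theorem 3.2** Let $K=1$, let $A\ne0$ be symmetric, and put $\lambda=\|A\|_F/\sqrt p$. The absolute values of the eigenvalues outside $[-\lambda,\lambda]$ add up to at most $\sqrt p\|A\|_F$. By Lemma 4.3(I), the corresponding positive and negative spectral parts of $A$ contribute at most $C(\sqrt p\|A\|_F+p\|A\|)$.

The rest of $A$ is $\lambda$ times the difference of two positive semidefinite matrices $M$, each satisfying
$$\|M\|\le1,\qquad\|M\|_F^2\le p. \tag{4.10}$$
With $L\ge1$ as in Lemma 4.3, it is enough to prove that such a matrix satisfies
$$\|e^{\mathrm T}Me-Ee^{\mathrm T}Me\|_p\le CLp. \tag{4.11}$$

Let $w_j=|M_j|$. Let $M_B$ be obtained from $M$ by setting the rows and columns outside $B$ to zero. Define
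$$F_B(x)=x^{\mathrm T}M_Bx+L\sum_{j\in B}w_jx_j,\qquad G_B(x)=\inf_{v\ge0}F_B(x+v).$$
Then $G_B$ is nondecreasing, and $0\le F_B-G_B\le R$, where $R$ is the function of Lemma 4.3(II) for $M_B$. Hence $\|F_B(e)-G_B(e)\|_p\le Cp$. By (4.3),
$$F_{\mathcal B}(e)-F_{\mathcal B^c}(e)=\sum_j\epsilon_j[e_j]_L(Me)_j+\sum_j\epsilon_j(e_j-[e_j]_L)(Me)_j+L\sum_j\epsilon_jw_je_j .$$

We bound the three sums in $L^p$. Lemma 4.3(I), applied to $M^2$, gives $\||Me|\|_{2p}\le C\sqrt p$. So the first sum has norm at most $CLp$, by Khintchine's inequality. For the identity matrix with unit weights, $R(x)=\sum_j(|x_j|-L/2)_+^2$. Thus Lemma 4.3(II) gives $\|\sum_j(e_j-[e_j]_L)^2\|_p\le Cp$, and the second sum has norm at most $Cp$ by the Cauchy inequality. The third has norm at most $CL\sqrt p\,\|M\|_F\le CLp$, by (4.2) applied conditionally on the signs.

Lemma 4.2 now shows that $\|\overline F(e)-E\overline F(e)\|_p\le CLp$. Let $M'$ be the diagonal part of $M$. Then
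$$\overline F(x)=\frac14x^{\mathrm T}(M+M')x+\frac L2\sum_jw_jx_j ,$$
and the linear part has norm at most $CLp$ by (4.2). Therefore (4.11) holds for $M+M'$. The matrix $M'$ is also positive semidefinite and satisfies (4.10), so the same argument gives (4.11) for $2M'$. This proves (4.11) for $M$, and hence (3.1). The tail bound follows from Markov's inequality. ∎

**Proof of Theorem 3.3** We first treat the dimensions $n=ND$, where $N=256D^5$ and $D\ge3$. Put $\delta=1/(4\sqrt n)=1/(64D^3)$.

*Step 1. Construction.* Divide $[n]$ into $N$ blocks of size $D$. Let $\theta$ be standard normal. Given $\theta$, let the blocks of $Y\in\{-1,1\}^n$ be independent, each with density $1+\delta\sin\theta\,\Phi$, where $\Phi$ is the function of Lemma 4.4. To each block add independent vectors $U$ and $W$ as in Lemma 4.5, and call the result $\xi$. Since $\delta|\Phi|\le1/(32D)$, Lemmas 4.1 and 4.5 show that $\xi$ is NA conditionally on $\theta$.

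Let $W'$ be an independent centered normal vector with covariance $I-\mathbf 1\mathbf 1^{\mathrm T}/n$, and put
$$e_i=\operatorname{sgn}(\xi_i+W_i').$$
Since $E\sin\theta=0$, each block of $Y$ is unconditionally uniform. So each $e_i$ is a symmetric sign.

*Step 2. Negative association.* By Lemma 4.1 it suffices to show that $\xi+W'$ is NA. Let $f_1,f_2\in\mathcal C$ depend on disjoint sets of coordinates, and put $F_i(\theta,w)=E(f_i(\xi+w)\mid\theta)$. These functions are smooth with bounded derivatives. We claim that
$$|\partial_\theta F_i|\le n^{-1/2}\mathcal DF_i, \tag{4.12}$$
where $\mathcal D$ acts on $w$.

Fix $\theta,w$ and $i$. For a block $a$, let $f_a\in\mathcal C$ be the function of the part of $Y+U$ in that block obtained by averaging $f_i(\xi+w)$ over all other variables, given $\theta$. Differentiating the product density gives
$$\partial_\theta F_i=\delta\cos\theta\sum_aE_0\Phi\widetilde f_a .$$
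The density of each block is at least $\frac12$. So Lemma 4.4(I) and (4.5) give
$$|E_0\Phi\widetilde f_a|\le2E_0\mathcal D\widetilde f_a\le4\sum_{j\in a}\partial_{w_j}F_i .$$
Summing over $a$ proves (4.12), because $4\delta=n^{-1/2}$.

Let $V=(\theta,W')$, let $V^*$ be an independent copy, and put $V_t=tV+\sqrt{1-t^2}\,V^*$. Conditional negative association and the Gaussian covariance identity give
$$\operatorname{Cov}\big(f_1(\xi+W'),f_2(\xi+W')\big)\le\operatorname{Cov}\big(F_1(V),F_2(V)\big)$$
$$=\int_0^1E\Big[\partial_\theta F_1(V)\,\partial_\theta F_2(V_t)-\frac1n\mathcal DF_1(V)\,\mathcal DF_2(V_t)\Big]\mathrm dt .$$
Here we used that $F_1$ and $F_2$ depend on disjoint coordinates of $w$. By (4.12), the integrand is nonpositive. So $e$ is NA.

*Step 3. The quadratic form.* The noise $\eta=\xi+W'-Y$ is symmetric and independent of $(\theta,Y)$. The law of $(\eta_j,\eta_k)$ is the same for all distinct $j,k$ in a common block. For such $j,k$,
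$$E(e_je_k\mid\theta,Y)=c_0+c_1Y_jY_k,\qquad c_1=P(|\eta_j|<1,\ |\eta_k|<1),$$
with $c_0,c_1$ independent of the pair. The normal part of $(\eta_j,\eta_k)$ has a covariance matrix with eigenvalues in $[1,2]$, so $c_1\ge c$. Moreover $E(Y_jY_k\mid\theta)=\delta\sin\theta\,\Gamma_{jk}$, where $j,k$ are numbered within the block.

Let $A$ be block diagonal, with each block equal to $\Gamma/(\sqrt N\|\Gamma\|_F)$. Then $\|A\|_F=1$ and
$$\zeta:=E(e^{\mathrm T}Ae\mid\theta)-Ee^{\mathrm T}Ae=c_1\delta\sqrt N\,\|\Gamma\|_F\sin\theta=\frac{c_1\|\Gamma\|_F}{4\sqrt D}\sin\theta .$$
By Lemma 4.4(II) and $n=256D^6$,
$$P\big(\zeta\ge c\sqrt{\log n}\big)\ge c. \tag{4.13}$$

*Step 4. All $n$ and $p$.* For $n\ge256\cdot3^6$, take the largest $D$ with $256D^6\le n$. Complete $e$ by independent signs and $A$ by zeros. For smaller $n\ge2$, take independent signs and $\zeta=e^{\mathrm T}Ae=\sqrt2\,e_1e_2$. Thus in every dimension $n\ge2$ there is an example with $\|A\|_F=1$ in which a conditional expectation $\zeta$ of the centered form satisfies (4.13).

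Given $2\le p\le n$, put $r=\lfloor p/2\rfloor\ge p/4$ and $n'=\lfloor n/r\rfloor\ge\max(2,n/p)$. Take $r$ independent copies of the example in dimension $n'$, together with the direct sum $A$ of their matrices, and complete them as before. The resulting vector is NA, $\|A\|_F=\sqrt r$, and $\|A\|\le1\le2\|A\|_F/\sqrt p$. By Jensen's inequality and (4.13),
$$\|e^{\mathrm T}Ae-Ee^{\mathrm T}Ae\|_p\ge\|\zeta_1+\dots+\zeta_r\|_p\ge c^{r/p}\cdot cr\sqrt{\log n'} .$$
Since $r/p\le\frac12$, the right side is at least a constant multiple of $\sqrt{p\log(2+n/p)}\,\|A\|_F$. ∎

**Proof of Corollary 3.1** Here $C$ may depend on $p,K,C_0$ and $\varphi$. By (A$_4$), $|E_m(u,s)|\le C2^m$, and $E_m(u,s)=0$ unless $|u-s|\le C2^{-m}$. Hence $\max_i|k_i(u)|\le C2^m/n$ and $\sum_i|k_i(u)|\le C$. So $\Omega=\operatorname{diag}(k_i(u))$ satisfies $\|\Omega\|\le C2^m/n$ and $\|\Omega\|_F^2\le C2^m/n$.

Let $\Lambda=\operatorname{diag}(\sigma_i)$. Since $TX=0$, (2.1) becomes
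$$\widehat h_n(u)=g^{\mathrm T}T^{\mathrm T}\Omega Tg+2g^{\mathrm T}T^{\mathrm T}\Omega T\Lambda e+e^{\mathrm T}\Lambda T^{\mathrm T}\Omega T\Lambda e .$$
By (A$_5$), $\|T\|\le C$ and $|Tg|^2\le Cn2^{-m}$. Therefore the coefficient vector of the linear term has Euclidean norm at most $C\sqrt{2^m/n}$, and the matrix of the quadratic term has Frobenius norm at most $C\sqrt{2^m/n}$. Applying (4.1) and Theorem 3.1 conditionally on $X$ completes the proof. ∎
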